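# The sample complexity of iterated dominance in many-player binary games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many noisy payoff samples are needed to find an action profile that survives the iterated elimination of $\Delta$-dominated actions. With $N$ players, $A$ actions each and $L$ elimination rounds, iterated best response uses $\tilde O(LNA/\Delta^2)$ samples. Wang, Kong, Bai and Jin (2023) proved a lower bound of $\Omega(NA/\Delta^2)$ and conjectured that the upper bound is the minimax rate.

We determine the rate for games with two actions per player. It is $\tilde\Theta(L^{3/4}N/\Delta^2)$, so the conjecture fails for these games and neither known bound is tight. The upper bound comes from a centralized learner that lets many players share each sample. The lower bound also holds for exact payoff queries. It raises the query lower bound of Goldberg and Roth for well-supported correlated equilibria from $\Omega(N)$ to $\tilde\Omega(N^{7/4})$.

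## 1 Introduction

*Iterated elimination of dominated actions* is a basic solution procedure for games. The actions that survive it are the *rationalizable* ones (Bernheim, 1984; Pearce, 1984), with correlated beliefs allowed. When the payoffs are unknown, such actions must be learned by playing joint actions and observing noisy rewards.

The standard method is *iterated best response*. A best response to a profile that survives $\ell$ rounds of elimination survives $\ell+1$ rounds. Thus $L$ iterations suffice, each consisting of one best arm identification problem per player. Wang et al. (2023) solve these problems one player at a time, and they conjecture that the resulting cost is optimal.

**Shared samples.** One play of the game returns a reward to every player. If $K$ players experiment together, a single sample serves $K$ identification problems, which could save a factor of $K$.

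**Interference.** A player who experiments with an eliminated action can change the payoffs of the others arbitrarily. The learner may then miss a necessary switch or accept a harmful one. Moreover, it does not know which actions have been eliminated. This leads to the following question:

*How much can be saved by sharing samples among players, when one player's experiment may spoil the experiments of all the others?*

For binary actions, we show that the saving is $L^{1/4}$, up to logarithmic factors. We give an algorithm that attains it in every game, and a family of dominance-solvable games in which no algorithm does better.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 describes the algorithm. Section 5 states and proves the two bounds, and Section 6 applies them to equilibria. Sections 7 and 8 give conclusions and open questions. The lemmata are proved in the appendices.

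## 2 Related work

**Learning rationalizable actions.** Wu, Xu and Yao (2022) gave the first polynomial guarantee under bandit feedback. Wang et al. (2023) improved it and proved the bounds in Proposition 1 below. Their lower bound does not grow with $L$.

**Query complexity of equilibria.** Babichenko and Barman (2015) and Hart and Nisan (2018) proved exponential lower bounds for computing correlated equilibria deterministically or exactly. For binary games, Goldberg and Roth (2016) showed that logarithmically many queries suffice for an approximate correlated equilibrium. They also showed that a well-supported one needs $\Omega(N)$ queries. Our probes use their idea of estimating many players' payoffs from the same random profiles.

**Multi-bandit problems.** Gabillon et al. (2011) study several best arm identification problems under a common budget, and Scarlett et al. (2019) let the problems share arms. There the reward distributions are fixed. Here they depend on which other problems are being sampled.

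**Techniques.** Our algorithm combines a hybrid argument (Goldwasser and Micali, 1984) with multiplicative reweighting (Freund and Schapire, 1997). Our hard games hide an ordering of the players; Afshani et al. (2019) study a hidden ordering under a different query model. The change of measure is a form of the subadditivity of Hellinger distance (Jayram, 2009; Foster et al., 2021), and we prove the version we need.

## 3 Problem Setup

There are $N$ players with actions $\{0,1\}$ and unknown mean payoffs $u_i:\{0,1\}^N\to[0,1]$. To take one *sample*, the learner chooses a profile $x$ and observes rewards $U_1,\dots,U_N\in[0,1]$ with means $u_1(x),\dots,u_N(x)$. Given $x$, the rewards are independent of the past. The learner is centralized and may be adaptive and randomized.

Fix $\Delta\in(0,1/2]$. Each round of elimination removes every action that is worse than the player's other action by at least $\Delta$ against all remaining profiles of the opponents. The *elimination length* is the number of rounds that remove something, and it is at most $N$. A profile is *$\Delta$-rationalizable* if it uses no removed action. This is Definition 1 of Wang et al. (2023) for $A=2$.

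If one action of a player is eventually removed, we call the other one *right*.

For $L\le N$, let $n^*(N,L,\Delta)$ be the smallest number of samples with which some learner returns a $\Delta$-rationalizable profile with probability at least $0.9$, in every game of elimination length at most $L$.

Throughout, $\Lambda=\lceil C_0\ln(N/\Delta)\rceil$ for a sufficiently large absolute constant $C_0$. A tilde hides powers of $\Lambda$.

## 4 The PollBR Algorithm

Set $K=\lfloor L^{1/4}\rfloor$ and $q=K/N$. A *$q$-subset* of a set contains each member independently with probability $q$. Our algorithm, *Polled Best Response* (PollBR), is built from the following subroutines.

**Probes.** $\mathrm{Probe}(x,R)$ takes $O(\Lambda/\Delta^2)$ samples. In each, the members of $R$ play independent uniform actions and the other players follow $x$. For $i\in R$ we average $\pm2U_i$, with the plus sign when $i$ deviates from $x_i$. This is an unbiased estimate of the mean gain of $i$ from switching.

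Player $i$ *votes* "switch" if the estimate is positive, and "stay" otherwise. It is *confirmed* if it votes "switch" in $\mathrm{Probe}(x,\{i\})$.

**Polls.** $\mathrm{Poll}(x,G)$ probes independent $q$-subsets of $G$ until every member has voted $\Lambda$ times. It returns the members whose first $\Lambda$ votes have a "switch" majority. It uses $O(\Lambda/q)$ probes in expectation.

**Tests.** A test is specified by a tuple $(x,G,S,v)$. Here $S\subseteq G$, the set $G$ has size $n>1/q$, and $v$ is a vote. Put $m=\lceil\Lambda qn\rceil$ and $k_0=\Lambda m$.

The input is a list of $k_0$ members of $G$, with repetitions allowed. The test shuffles the list and cuts it into $\Lambda$ groups of size $m$. Independently for each group, it does the following.

1. Draw $J$ from the Poisson law with mean $-n\ln(1-q)$. Let $R$ be the set of the first $\min(J,m)$ entries, with the members of $S$ removed.
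2. Draw $q$-subsets $S_1,S_2,\dots$ of $S$ until they cover $S$. Run $\mathrm{Probe}(x,R\cup S_l)$ for each $l$.
3. Each $i\in S$ takes its vote from the first $S_l$ that contains it, and tosses a fair coin. It is *dismissed* if the vote differs from $v$ and the coin shows heads.

The test *fails* if every member of $S$ is dismissed in at least one group.

**Trackers.** A tracker belongs to one test and has a tolerance $\varphi\in(0,1)$. Its purpose is to keep weight on the players who make the test fail. It stores a list $P$, initially empty, and weights $w$ on $G$, initially all equal to one. Write
$$k=k_0-|P|,\qquad \|w\|=\sum_y w(y),\qquad \mu=w/\|w\|.$$
Let $\rho$ be the probability that the test fails on $P$ together with $k$ independent draws from $\mu$. Let $\rho_y$ be the same probability when the first draw is replaced by $y$. Lemma 7 in Appendix A supplies estimates $\hat\rho$ and $\hat\rho_y$.

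The tracker *holds* a set $H\subseteq G$. It computes $H$ as follows, at its start and whenever $P$ changes.

- Suppose $k\ge2$. Call $y$ *heavy* if $\mu(y)\ge\varphi/(2n)$. Let $V$ consist of the heavy $y$ with
$$\hat\rho_y<\Big(1-\frac{1+2/\Lambda}{k}\Big)\hat\rho.$$
If $\mu(V)>\varphi/2$, multiply the weights on $V$ by $e^{-1/(\Lambda k_0)}$ and repeat with new estimates. Otherwise, let $H$ be the set of heavy players outside $V$.
- Suppose $k=1$. Let $H=\{y:\hat\rho_y\ge1/(16k_0)\}$ and set all other weights to zero.

The main loop may *report* a member of $H$. If $k\ge2$, that player is appended to $P$. If $k=1$, the tracker *retires* and is deleted.

**Levels.** Every tracker has a level $j\ge0$ and tolerance $\varphi_j=2^{-j-1}/\Lambda$. The *level-$j$ load* of a player is its total weight in the existing trackers of level $j$. The *level* of a player is the least $j$ at which its load is at most one.

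**Scales.** Let $T=2^{h_1}$ be the least power of two that is at least $\Lambda^6L$, and put
$$h_0=\lfloor\log_2(L/(40K))\rfloor,\qquad b_h=2^{h+2}K\Lambda^5/L.$$
The steps $0,\dots,T-1$ are divided into consecutive *$h$-epochs* of length $2^h$. For each $h_0\le h<h_1$, every player has a counter of scale-$h$ *strikes*. It is *cleared at scale $h$* if this counter exceeds $b_h$.

The *scale* of a player is the largest such $h$ at which it is not cleared. A player cleared at all scales is *free*. The players that are neither free nor held are partitioned into *pools* according to their scale and level.

> **Figure 1: PollBR.** Start from any profile $x$, with no trackers. For $t=0,\dots,T-1$:
>
> 1. For each $h$ for which an $h$-epoch begins, reset the scale-$h$ counters and delete the lie trackers of scale $h$. Compute the free players and the pools.
> 2. Poll the set of free players, and mark those returned.
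> 3. For each pool $Q$, of scale $h$ and level $j$, repeat the following while $|Q|>1/q$.
>    - Let $Q'=\mathrm{Poll}(x,Q)$.
>    - If $|Q'|>|Q|/2$, start a *lie tracker* for $(x,Q,Q',\text{stay})$, of scale $h$ and level $j$. Give each member of $Q'$ a scale-$h$ strike, and abandon this pool for the current step.
>    - Otherwise, record the pair $(Q,Q')$ and set $Q\leftarrow Q'$.
>
>    If the pool was not abandoned, probe each member of the final $Q$ alone and mark those confirmed.
> 4. With probability $1/K$, probe every player alone. If a held player is confirmed, report one such player to one tracker that holds it.
> 5. With probability $1/K^3$, probe every player alone. For each pair recorded in this step, let $S$ be the set of confirmed members of $Q\setminus Q'$. If $S\ne\emptyset$, start a *miss tracker* for $(x,Q,S,\text{switch})$, at the level of its pool.
> 6. Switch the actions of the players marked in this step.
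>
> Return $x$.

## 5 Sample complexity bounds

We first recall the known bounds.

**Proposition 1 (Wang et al., 2023).** *With $A$ actions per player, iterated best response finds a $\Delta$-rationalizable profile with probability $1-\delta$ using $O(LNA\ln(LNA/\delta)/\Delta^2)$ samples. Success probability $0.9$ requires $\Omega(NA/\Delta^2)$ samples, already for $L\le2$.*

They conjecture that the minimax rate is $\Theta(LNA/\Delta^2)$. For $A=2$ we prove the following.

**Theorem 2.** *For all $1\le L\le N$ and $0<\Delta\le1/2$,*
$$n^*(N,L,\Delta)=\tilde O\big(L^{3/4}N/\Delta^2\big).$$

**Theorem 3.** *There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$, $0<\Delta\le1/2$ and $96\Lambda\le L\le N$,*
$$n^*(N,L,\Delta)\ge\frac{c\,L^{3/4}N}{\Lambda^6\Delta^2}.$$
*This holds even for independent Bernoulli rewards and games with a unique $\Delta$-rationalizable profile.*

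For $2\le L<96\Lambda$, Proposition 1 is already tight up to powers of $\Lambda$.

**Remark (The exponent).** Informally, both proofs balance the same two costs. If $K$ players share each probe, the $L$ rounds take $LN/K$ probes. Dealing with interference takes $NK^3$ probes: there are $K$ sets of interfering players, each is exposed after $K$ reports, and each report calls for an estimate that costs $NK$ probes. The costs agree at $K=L^{1/4}$.

**Example (Comparison).** Take $L=N$ and constant $\Delta$, and ignore logarithms. Proposition 1 places the complexity between $N$ and $N^2$, and the conjecture predicts $N^2$. The true order is $N^{7/4}$.

### Proof of Theorem 2

If $K<\Lambda^9$, then $L$ is bounded by a power of $\Lambda$ and iterated best response proves the claim. So assume $K\ge\Lambda^9$ and run PollBR.

We analyze idealized probes, each conditioned on all of its estimates having error less than $\Delta$. By Hoeffding's inequality, a real probe and an idealized one can be coupled to agree except with probability $e^{-\Omega(\Lambda)}$.

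A poll *errs* if it returns a player whose probability of voting "switch" is below $1/3$, or omits one whose probability is above $2/3$. A tracker *errs* if an estimate violates Lemma 7. Each poll and each estimation errs with probability $e^{-\Omega(\Lambda)}$. We stop the analysis at the first error, and all statements below concern the stopped process.

We use the following lemma, proved in Appendix A.

**Lemma 4.** *Consider a tracker for $(x,G,S,v)$. Suppose that each $i\in S$ votes against $v$ with probability at least $1/3$ when a $q$-subset of $G$, conditioned to contain $i$, is probed. Then:*

*(a) Its weights never increase, and $w(G\setminus H)\le\varphi\|w\|$.*

*(b) It receives at most $k_0\le2\Lambda^2qn$ reports and uses $\tilde O(q^2n^3/\varphi^2)$ probes in expectation.*

*(c) Let $B$ be a set such that the test never fails on a list avoiding $B$, and no member of $B$ is ever reported to the tracker. Then the tracker never retires, and $w(B\cap G)\ge N/(K\Lambda^3)$ at all times.*

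Every tracker started by PollBR satisfies the hypothesis, because the poll that led to it did not err.

**Step 1 (Loads).** A player enters new trackers of level $j$ only if its level-$j$ load is at most one at the start of the step. The polled sets at least halve in size, so it enters at most $\log_2K+1$ trackers in that step. Hence every load is at most $\Lambda$.

By Lemma 4(a), the players that are not held have total level-$j$ load at most $\varphi_j\Lambda N=2^{-j-1}N$. A member of a pool of level $j+1$ has level-$j$ load greater than one. Therefore
$$\text{every pool of level }j\text{ has at most }2^{-j}N\text{ members.}\tag{1}$$
No tracker is then started at level $\lceil\log_2K\rceil$, so there are at most $\Lambda$ levels. Consequently,
$$\text{every player has total weight at most }\Lambda^2\text{ over all trackers.}\tag{2}$$

**Step 2 (Progress is never lost).** List the players that have a right action, in the order of their elimination rounds. Cut each round into *chunks* of size $\lceil N/L\rceil\le2N/L$, the last one possibly smaller. This gives $L'\le2L$ chunks. The definition of elimination implies:

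> (V) Suppose that all players in chunks before that of $i$ are right in $x$ and lie outside $R$. If $i\in R$, then $i$ votes for its right action in $\mathrm{Probe}(x,R)$.

Define a counter, used only in the analysis, with $c_0=0$. Let $c_{t+1}=c_t+1$ if $c_t<L'$ and the first $c_t+1$ chunks are right after step $t$. Otherwise let $c_{t+1}=c_t$. Let $B_t$ be the union of the first $c_t$ chunks, and call its members *settled* at time $t$. The sets $B_t$ increase with $t$.

We prove two statements together, by induction on time.

- **(I1)** At the start of step $t$, all members of $B_t$ are right.
- **(I2)** A player cleared at scale $h$ was not settled at the start of the current $h$-epoch.

By (I1) and (V), a settled player is never confirmed. Thus no member of $B_t$ is reported at time $t$ or later.

*Proof of (I2).* Consider a lie tracker started at time $t$ whose set $S$ contains a settled player. Choose $i\in S$ in the earliest chunk that meets $S$. On a list avoiding $B_t$, no probe of the test involves a player from an earlier chunk. By (V), player $i$ always votes "stay", so the test cannot fail. Lemma 4(c) therefore applies with $B=B_t$.

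Now let $y$ be settled at the start of the current $h$-epoch. Each of its scale-$h$ strikes comes from a different tracker of the kind just described. All these trackers still exist. Each has weight at least $N/(K\Lambda^3)$ on players that were settled when it started.

Those players had scale $h$, so they were not settled at the start of the current $(h+1)$-epoch. This follows from (I2) at scale $h+1$, or from $B_0=\emptyset$ if $h+1=h_1$. The counter advances by at most one per step. Hence they all lie in one common collection of $2^{h+1}$ chunks, which contains at most $2^{h+2}N/L$ players. By (2), the number of strikes of $y$ is at most
$$\frac{\Lambda^2\cdot2^{h+2}N/L}{N/(K\Lambda^3)}=b_h.$$
So $y$ is not cleared.

*Proof of (I1).* By (I2), at most $2^{h_0}\cdot2N/L\le1/(20q)$ free players are settled. Let $i$ be a free player in the first $c_t+1$ chunks. A $q$-subset of the free players that contains $i$ contains another settled player with probability at most $1/20$. By (V), the poll in line 2 gives $i$ its right action. Thus
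$$\text{all free players in the first }c_t+1\text{ chunks are right after step }t.\tag{3}$$
Any other player switches only if it is confirmed, and settled players are not confirmed. This proves (I1).

**Step 3 (The total size of the trackers).** Let $\Sigma$ be the sum of $|G|$ over all trackers ever started.

Since $b_h\ge1$, a player receives at most $2b_h$ scale-$h$ strikes per $h$-epoch. A lie tracker gives more than $|G|/2$ strikes. There are at most $\Lambda$ scales, so the lie trackers contribute at most
$$\sum_h\frac{T}{2^h}\,4b_hN\le\frac{16\Lambda^6KNT}{L}\le\frac{16\Lambda^6NT}{K^3}.$$
The sets $Q$ recorded in one step have total size at most $2N$. The miss trackers therefore contribute at most $2NT/K^3$ in expectation, and
$$\mathbb E\Sigma\le18\Lambda^6NT/K^3.\tag{4}$$

**Step 4 (Few steps stall).** Step $t$ *stalls* if $c_{t+1}=c_t<L'$. A player of chunk $c_t+1$ that is right stays right, by (V) and (3). So a stall means that some wrong player $i$ of this chunk is not switched. By (3), this player is not free. By (V), it is confirmed whenever it is probed alone.

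One of the following three cases holds. Each is determined before the coins in lines 4 and 5 are tossed.

*Case 1: $i$ is held.* A report then occurs with probability $1/K$. By Lemma 4(b) and (4), the expected number of such steps is at most
$$K\cdot2\Lambda^2q\,\mathbb E\Sigma\le36\Lambda^8T/K\le36T/\Lambda.$$

*Case 2: the pool of $i$ is abandoned.* A tracker with $|G|>1/q$ is then started. The expected number of such steps is at most $q\,\mathbb E\Sigma\le T/\Lambda$.

*Case 3: $i\in Q\setminus Q'$ for a recorded pair.* With probability $1/K^3$, a miss tracker with $i\in S$ is started. Its set $S$ consists of confirmed players, so it avoids $B_t$. By (V), on any list avoiding $B_t$, player $i$ always votes "switch" and the test cannot fail.

By Lemma 4(c), this tracker keeps weight at least $N/(K\Lambda^3)$ forever. By (2), there are at most $K\Lambda^5$ such trackers. The expected number of such steps is therefore at most $K^4\Lambda^5\le T/\Lambda$.

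The expected number of stalls is thus at most $38T/\Lambda$. By Markov's inequality, with probability at least $0.99$ there are at most $T/2$ stalls. If in addition no error occurs, then $c_T=L'$, and the returned profile is $\Delta$-rationalizable.

**Step 5 (Cost).** Each step has at most $\Lambda^2$ pools and at most $\Lambda$ polls per pool. Apart from the trackers, it uses $\tilde O(N/K)$ probes in expectation. By (1), a tracker of level $j$ satisfies
$$q^2n^3/\varphi_j^2\le4\Lambda^2K^2n.$$
By Lemma 4(b) and (4), all trackers together use $\tilde O(NT/K)$ probes in expectation. The total is $\tilde O(NT/K)=\tilde O(L^{3/4}N)$ probes, each of $O(\Lambda/\Delta^2)$ samples.

Abort the run if it exceeds $100$ times this bound. This adds at most $0.01$ to the failure probability. The numbers of probes, polls and estimations are then polynomial in $N$. For large $C_0$, an error or a failed coupling therefore has probability at most $0.01$. ∎

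### Proof of Theorem 3

Identify a profile with the set $X$ of players that play $1$. In this proof, $K$ is the largest integer with $M:=\Lambda K^4\le L/96$, and $z=\Lambda K$.

**Step 1 (A random game).** Divide the indices $1,\dots,M$ into $K$ consecutive *phases*. Divide each phase into $K$ *stretches* of length $\Lambda K^2$, and each stretch into $K^2$ *windows* of length $\Lambda$.

Draw independent uniform sets of players $C_1,\dots,C_K$, each of size $\lfloor N/(4K)\rfloor$. Then draw distinct players $e_1,\dots,e_M$ in order, called *followers*. If $t$ lies in phase $\tau$, then $e_t$ is uniform among the unused players outside $C_1\cup\dots\cup C_\tau$. There are always at least $N/2$ choices. We identify phases, stretches and windows with their sets of followers.

Let $X_\tau$ be $X$ with the followers of the phases before $\tau$ removed. Say that *lock $\tau$ is open* if $|X_\tau|\ge z$ and $X_\tau\cap C_\tau=\emptyset$. Let $\tau(X)$ be the largest open lock, or $1$ if none is open. For $1\le s\le K^2$, define
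$$D_s(X)=|X_{\tau(X)}|-\sum_{\text{stretches }\sigma\text{ in phase }\tau(X)}\big(|X\cap\sigma|-\Lambda s\big)_+ .$$
We call the terms of the sum *credits*. All credits vanish when $s=K^2$.

Let $p(X)$ be the largest $p\ge0$ with $e_1,\dots,e_p\in X$. For $t\le p(X)$, set
$$f_{e_t}(X)=\min\Big\{1,\Big(3-\frac{D_s(X)}{zs}\Big)_+\Big\},\qquad\text{where }s=\min\{p(X)-t+1,\,K^2\}.$$
Set $f_i(X)=0$ for every other player. The rewards are independent Bernoulli variables with means
$$u_i(X)=\tfrac12\quad(i\notin X),\qquad u_i(X)=\tfrac12-\Delta\cos(\pi f_i(X))\quad(i\in X).$$

**Step 2 (The solution).** A player that is not a follower always loses $\Delta$ by playing $1$. That action is removed in the first round.

Now let $X$ consist of followers, and write $\tau=\tau(X)$. Its members in phases after $\tau$, if any, avoid $C_{\tau+1}$. Since lock $\tau+1$ is not open, there are fewer than $z$ of them. Each stretch of phase $\tau$ contributes at most $\Lambda s$ after its credit is subtracted. Thus
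$$D_s(X)\le z+K\Lambda s\le2zs.$$
So on these profiles, $e_t$ gains $\Delta$ from action $1$ whenever $e_1,\dots,e_{t-1}$ play $1$. By induction, its action $0$ is removed by round $t+1$. The elimination length is at most $M+1\le L$, and only the profile $\{e_1,\dots,e_M\}$ survives.

If $|X|>N/4$, then $D_s(X)\ge N/4-M\ge3zK^2$, so all $f_i(X)$ vanish. Such a query carries no information, and such an output is wrong. We may therefore assume that every query and the output have size at most $N/4$.

**Step 3 (Reference games).** Fix a window $W$ in a stretch $\sigma$ of phase $\tau_0$. Let $A_0$ consist of the followers before $\sigma$, and let $A_1=(A_0\cup\sigma)\setminus W$.

For $A\in\{A_0,A_1\}$, let $\mathcal F_A$ be generated by $C_1,\dots,C_{\tau_0}$ and the indexed followers in $A$. Define $f^A$ by the formulas above, with three changes:

- Locks after $\tau_0$ count as closed.
- Only members of $A$ count toward credits.
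- $p(X)$ is replaced by $p(X\cap A)$.

The resulting *reference game* is $\mathcal F_A$-measurable. The next two lemmata are proved in Appendix B.

**Lemma 5.** *Condition on $\mathcal F_A$ and fix $X$ with $|X|\le N/4$. Then*
$$\mathbb E\sum_i\big(f_i(X)-f_i^A(X)\big)^2\le3KNe^{-\Lambda/8}+d,$$
*where:*

*(a) $d=0$ if $A=A_0$ and $X$ misses a follower before $\sigma$;*

*(b) $d=16\Lambda^2/(KN)$ if $A=A_1$ and $X$ misses a follower before $W$;*

*(c) $d=808\Lambda^5K/N$ if $A=A_1$ and $X$ contains all followers before $W$.*

**Lemma 6.** *Let $\mathbb P$ and $\mathbb Q$ be two laws of an adaptive experiment of bounded length that differ only in the conditional laws $P_t,Q_t$ of its finitely valued observations. Put $g_t=1-\sum_o\sqrt{P_t(o)Q_t(o)}$. If $\mathbb E_{\mathbb P}\sum_tg_t\le\eta^{3/2}$ with $0<\eta<1$, then $\mathbb Q(E)\le\mathbb P(E)+3\sqrt\eta$ for every event $E$.*

**Step 4 (A window is rarely passed quickly).** Consider a learner that succeeds with probability $0.9$ using $T$ samples. We may assume $T\le N^2/\Delta^2$. Count its output as query $T+1$. For a small absolute constant $c_1$, put
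$$n_1=\Big\lfloor\frac{c_1KN}{\Lambda^2\Delta^2}\Big\rfloor,\qquad n_2=\Big\lfloor\frac{c_1N}{K\Lambda^5\Delta^2}\Big\rfloor.$$
Both are positive for $N\ge N_0$.

Let $a_\sigma$ be the first time at which a query contains all followers before $\sigma$. Define $a_W$ in the same way. Let $a_W^+$ be the first time at which a query contains $W$ and all followers before it. Call $W$ *fast* if
$$a_W^+\le t^*:=\min\{T+1,\ a_\sigma+n_1-1,\ a_W+n_2-1\}.$$

We compare two experiments, both stopped at $t^*$. Each starts by drawing the random game. Under $\mathbb Q$, that game answers the queries. Under $\mathbb P$, the reference game for $A_0$ answers before time $a_\sigma$, and the one for $A_1$ answers from then on.

Under $\mathbb P$, the whole transcript is independent of the game given $\mathcal F_{A_1}$. Its part before $a_\sigma$ is independent of the game given $\mathcal F_{A_0}$. So Lemma 5 applies to every query. Part (b) applies at most $n_1$ times, and part (c) at most $n_2$ times.

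Given $\mathcal F_{A_1}$, the members of $W$ are drawn uniformly without replacement, each from at least $N/2$ candidates. A query thus contains $W$ with probability at most $2^{-\Lambda}$, and
$$\mathbb P(W\text{ is fast})\le(T+1)2^{-\Lambda}\le0.01.$$

For $u=\frac12-\Delta\cos(\pi f)$ with $0<f<1$,
$$\frac{d}{df}\arcsin\sqrt u=\frac{\pi\Delta\sin(\pi f)}{\sqrt{1-4\Delta^2\cos^2(\pi f)}}\le\pi\Delta.$$
Bernoulli laws with means $u$ and $u'$ have affinity $\cos(\arcsin\sqrt u-\arcsin\sqrt{u'})$. Hence $g_t\le5\Delta^2\sum_i(f_i-f_i^A)^2$, and
$$\mathbb E_{\mathbb P}\sum_tg_t\le5(16+808)c_1+15\Delta^2(T+1)KNe^{-\Lambda/8}\le10^{-6}$$
for small $c_1$ and large $C_0$. Lemma 6 with $\eta=10^{-4}$ gives $\mathbb Q(W\text{ is fast})\le1/20$.

**Step 5 (Summing over windows).** By Markov's inequality, with probability at least $4/5$, at most a quarter of the $K^4$ windows are fast. So there is a run in which this holds and the output is correct.

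In that run, $a_W^+\le T+1$ for every $W$. Each window that is not fast therefore satisfies
$$a_W^+-a_W\ge n_2\qquad\text{or}\qquad a_W^+-a_\sigma\ge n_1.$$
One of these alternatives holds for at least $3/8$ of all windows.

If it is the first, then $T\ge\frac38K^4n_2$, since the intervals $[a_W,a_W^+)$ are disjoint. If it is the second, it holds in at least $3/8$ of the $K^2$ stretches. Intervals $[a_\sigma,a_W^+)$ from different stretches are disjoint, so $T\ge\frac38K^2n_1$.

In both cases $T=\Omega(K^3N/(\Lambda^5\Delta^2))$. Since $K\ge\frac12(L/(96\Lambda))^{1/4}$, the theorem follows. ∎

## 6 Applications to equilibrium computation

### 6.1 Exact payoff queries

An *exact query* returns all $N$ payoffs at a pure profile. A distribution over profiles is an *$\varepsilon$-well-supported correlated equilibrium* if, given any action it recommends with positive probability, the player gains at most $\varepsilon$ by switching.

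**Corollary.** *Consider randomized algorithms with success probability $0.9$ on $N$-player binary games with payoffs in $[0,1]$.*

*(a) Fix $\Delta\in(0,1/2]$. Finding a $\Delta$-rationalizable profile has exact query complexity $\tilde\Theta(N^{7/4})$, even if that profile is promised to be unique.*

*(b) For every $\varepsilon<1/2$, finding an $\varepsilon$-well-supported correlated equilibrium requires $\Omega(N^{7/4}/\ln^6N)$ exact queries.*

*Proof.* The upper bound is Theorem 2 with $L=N$.

For the lower bounds, take the random game of Theorem 3 with $L=N$ and margin $1/2$. Replace each payoff $u_i(X)$ with $i\in X$ by an independent Bernoulli draw with that mean, fixed once and for all. Every such entry used in the elimination argument of Step 2 has mean $0$ or $1$. So the new game has the same unique solution, for every margin in $(0,1/2]$.

A bandit learner can simulate exact queries to this game by storing its answers and using the payoff $1/2$ for $i\notin X$. The proof of Theorem 3 therefore applies, and this gives (a).

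For (b), use induction on the elimination rounds. Suppose the equilibrium uses no action removed in earlier rounds. Then an action removed in the next round would have conditional gain at least $1/2$ from switching, so it is not used either. Hence the equilibrium is the point mass on the unique solution. ∎

### 6.2 Rationalizable coarse correlated equilibria

Wang et al. (2023) learn a $\Delta$-rationalizable $\varepsilon$-coarse correlated equilibrium in two stages. They first find a $\Delta$-rationalizable profile, and then spend $\tilde O(NA/\Delta^2+NA/\varepsilon^2)$ further samples. Using PollBR for the first stage gives, for binary games and constant confidence, a total of
$$\tilde O\big(L^{3/4}N/\Delta^2+N/\varepsilon^2\big),$$
where the tilde also hides logarithms of $1/\varepsilon$. By Theorem 3, the first term is necessary.

## 7 Discussion and Conclusion

In binary games, the minimax sample complexity of finding a rationalizable profile is $\tilde\Theta(L^{3/4}N/\Delta^2)$. Sharing samples removes a polynomial part of the dependence on the elimination length, and interference prevents it from removing the rest. The remaining cost does not come from observation noise, since it persists with exact payoffs and a constant margin.

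The upper bound has two limits. It concerns two actions per player, and it needs a learner that coordinates the players and sees all their rewards. The lower bound holds for such learners, and hence also for decentralized ones.

## 8 Future Work

- **More actions.** Our votes compare two actions. We do not know whether the exponent $3/4$ persists for every fixed number of actions, where domination by mixed strategies matters.
- **Well-supported equilibria.** We do not determine whether the bound $\tilde\Omega(N^{7/4})$ is tight for this problem.
- **Logarithmic factors.** PollBR carries large powers of $\Lambda$, so its advantage is asymptotic. Reducing them would be necessary for practical use.

## Appendix A. Proofs of Lemmata in Theorem 2

Put $\gamma=1/(100\Lambda)$.

**Lemma 7.** *Fix a test, a list $P$ with $k\ge1$, and any distribution $\mu$ on $G$. With $\tilde O(k_0^2/(q\varphi))$ probes in expectation, one obtains estimates such that, except with probability $e^{-\Omega(\Lambda)}$,*
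$$|\hat\rho-\rho|\le\frac{\gamma}{k_0},\qquad|\hat\rho_y-\rho_y|\le\gamma\Big(\frac{\rho_y}{k}+\frac1{k_0}\Big)\quad\text{whenever }\mu(y)\ge\frac{\varphi}{2n}.$$

When $k=1$, the values $\rho_y$ do not depend on $\mu$. The tracker then applies the lemma with the uniform distribution, which covers every $y$.

*Proof.* Call the $k$ entries drawn from $\mu$ *random entries*. A *batch* has two parts.

In the first part, shuffle the positions, draw the random entries of groups $2,\dots,\Lambda$, and process these groups. This takes $O(\Lambda^2/q)$ probes in expectation.

In the second part, repeat the following $I=\lceil n/(\varphi k_0)\rceil$ times independently: draw the random entries of group $1$ and finish the test. Each repetition needs at most one probe in expectation. Indeed, suppose that $r$ members of $S$ have not yet been dismissed, and toss their coins first. The test can fail only if all $r$ coins show heads. Only then do we run the at most $r$ probes that supply their votes. This gives the correct law of the outcome, at expected cost at most $r2^{-r}\le1$.

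In one repetition, let $F$ be the indicator of failure. Let $c_y$ be the number of random entries of group $1$ that equal $y$, and put
$$\xi_y=\frac{\Lambda Fc_y}{k\mu(y)}.$$
By symmetry of the groups, $\mathbb EF=\rho$ and $\mathbb E\xi_y=\rho_y$. Given the first part of the batch, the mean of $\xi_y$ is at most $\Lambda$. Since $\mathbb E[c_y(c_y-1)]\le(k\mu(y))^2$, we also have
$$\mathbb E\xi_y^2\le\frac{\Lambda\rho_y}{k\mu(y)}+\Lambda^2.$$
By the law of total variance, the batch average of $\xi_y$ has variance at most
$$\Lambda^2+\frac1I\Big(\frac{\Lambda\rho_y}{k\mu(y)}+\Lambda^2\Big)\le2\Lambda^2+\frac{2\Lambda k_0\rho_y}{k}\le2\Lambda^2k_0^2\Big(\frac{\rho_y}k+\frac1{k_0}\Big)^2.$$
The batch average of $F$ has variance at most one.

By Chebyshev's inequality, averaging $O(\Lambda^2k_0^2/\gamma^2)$ batches attains each required accuracy with probability $3/4$. Take the median of $O(\Lambda)$ such averages, and a union bound over $y$. Finally, $n/k_0\le1/q$, so a batch costs $\tilde O(1/(q\varphi))$ probes. ∎

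*Proof of Lemma 4.* For (a), the weights are only ever decreased. If $k\ge2$, the players that are not heavy have total $\mu$-mass at most $\varphi/2$, and so does the final set $V$. If $k=1$, all weights outside $H$ are zero.

For (b) and (c), we follow the potential
$$\Phi=\rho\|w\|/k.$$
We show by induction that
$$\Phi\ge n/(4k_0)\tag{5}$$
until the weights are truncated at $k=1$. Since $\|w\|\le n$, inequality (5) implies $1/k_0\le4\rho/k$.

*Start.* Initially, the entries are independent and uniform on $G$. Without the truncation of $J$, the set $R$ of a group would be a $q$-subset of $G\setminus S$. The truncation matters with probability at most $2/\Lambda$, by Markov's inequality.

So, up to total variation $2/\Lambda$, each $i\in S$ votes on a $q$-subset of $G$ conditioned to contain it. It is dismissed with probability at least $1/7$, independently in each group. Hence $\rho\ge1-N(6/7)^\Lambda\ge1/2$, and $\Phi\ge n/(2k_0)$.

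*Accuracy.* Let $k\ge2$ and $a=1-(1+2/\Lambda)/k$. By Lemma 7 and (5), the error in $\hat\rho_y-a\hat\rho$ is at most $\gamma(\rho_y+8\rho)/k$ for heavy $y$. If $\rho_y\le2\rho$, this is at most $\rho/(\Lambda k)$. If $\rho_y>2\rho$, it is smaller than $\rho_y-\rho$, so $y\notin V$. Therefore
$$\frac{\rho_y}{\rho}\le\frac{k-1-1/\Lambda}{k}\quad(y\in V),\qquad\frac{\rho_y}{\rho}\ge\frac{k-1-3/\Lambda}{k}\quad(y\in H).\tag{6}$$

*Reweighting.* Put $\theta=1/(\Lambda k_0)$ and $\nu=\mu(V)$. The total weight is multiplied by
$$\lambda=1-\nu(1-e^{-\theta})\le\exp\big(-\nu(\theta-\theta^2/2)\big).$$
Let $Y$ be the number of random entries in $V$ under the old $\mu$. By symmetry and (6),
$$\mathbb E[Y\mid\text{fail}]=k\sum_{y\in V}\mu(y)\rho_y/\rho\le(k-1-1/\Lambda)\nu.$$
The new failure probability is $\lambda^{-k}\rho\,\mathbb E[e^{-\theta Y}\mid\text{fail}]$. By Jensen's inequality, the new potential $\Phi'$ satisfies
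$$\ln\frac{\Phi'}{\Phi}\ge(k-1)\nu\Big(\theta-\frac{\theta^2}2\Big)-\theta\nu\Big(k-1-\frac1\Lambda\Big)=\theta\nu\Big(\frac1\Lambda-\frac{(k-1)\theta}2\Big)\ge0.$$

*Reports.* A report of $y\in H$ replaces $\rho$ by $\rho_y$ and $k$ by $k-1$. By (6), it multiplies $\Phi$ by at least $1-3/(\Lambda(k-1))$. The product of these factors over $2\le k\le k_0$ is at least $1-3(1+\ln k_0)/\Lambda\ge1/2$. This proves (5).

*Truncation.* When $k=1$, we have $\Phi=\sum_yw(y)\rho_y$. By Lemma 7, every discarded player has $\rho_y\le1/(8k_0)$, and every held player has $\rho_y>0$. So $\Phi\ge n/(8k_0)$ after the truncation.

*Part (b).* Each report decreases $k$ or retires the tracker, so there are at most $k_0$ reports. Each reweighting multiplies $\|w\|$ by at most $e^{-\varphi\theta/4}$, and $n\ge\|w\|\ge\Phi\ge n/(4k_0)$. Hence there are $\tilde O(k_0/\varphi)$ reweightings in total. Each estimation costs $\tilde O(k_0^2/(q\varphi))$ probes, and $k_0\le2\Lambda^2qn$. This gives the stated cost.

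*Part (c).* The list $P$ avoids $B$, so the test can fail only if a random entry lies in $B$. Thus $\rho\le k\mu(B\cap G)$, which gives
$$w(B\cap G)\ge\Phi\ge\frac n{8k_0}\ge\frac1{16\Lambda^2q}\ge\frac N{K\Lambda^3}.$$
Retirement would require a report, at $k=1$, of some $y\notin B$ with $\rho_y>0$. The test would then be able to fail on a list avoiding $B$, contrary to the hypothesis. ∎

## Appendix B. Proofs of Lemmata in Theorem 3

*Proof of Lemma 5.* Let $Z=|X\setminus A|$. Call a stretch of phase $\tau_0$ *hidden* if it comes after $\sigma$, or if it equals $\sigma$ and $A=A_0$. Let $\mathcal E$ be the event that all of the following hold:

1. No lock after $\tau_0$ is open.
2. Every hidden stretch meets $X$ in at most $\kappa:=\max\{\Lambda,Z/(8K)\}$ players.
3. $W\not\subseteq X$.

For $\tau>\tau_0$, the set $C_\tau$ is independent of $X_\tau$. Lock $\tau$ is therefore open with probability at most $e^{-z/(8K)}=e^{-\Lambda/8}$.

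Each follower outside $A$ lands in $X$ with conditional probability at most $2Z/N\le1/2$. The count in condition 2 is thus dominated by a binomial variable with mean $2\Lambda K^2Z/N\le\kappa/6$. By the Chernoff bound, it exceeds $\kappa$ with probability at most $2^{-\kappa}$. Condition 3 fails with probability at most $2^{-\Lambda}$.

So $\mathbb P(\mathcal E^c)\le3Ke^{-\Lambda/8}$, which accounts for the first term of the lemma. From now on we work on $\mathcal E$. Both games then have the same $\tau(X)$.

*Hidden credits do not matter.* If $Z\le8zs$, then $\kappa\le\Lambda s$, and the hidden credits in $D_s$ vanish. If $Z>8zs$, they sum to at most $Z/8$. In that case $D_s\ge7Z/8-\Lambda\ge3zs$, so the corresponding value of $f$ is zero with or without them.

We may therefore drop the hidden credits. In part (a), both games also have the same $p$, so they agree at $X$.

Now let $A=A_1$. Write $D_s$ for the reference value and $D'_s$ for the true value without hidden credits. Then
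$$|D'_s-D_s|\le\Lambda,\qquad\min(D_s,D'_s)\ge Z-\Lambda,\qquad D'_{K^2}=D_{K^2}.$$
The two games agree at $X$ unless $X\cap W\ne\emptyset$, which has probability at most $2\Lambda Z/N$. In particular, we may assume $Z>0$. We will use $\sum_{s>\alpha}s^{-2}\le2/\alpha$, for $\alpha>0$ and $s$ ranging over the positive integers.

*Part (b).* Both games have the same $p$. For each $s<K^2$, at most one player has parameter $s$. Its value of $f$ changes by at most $\Lambda/(zs)=1/(Ks)$, and it does not change unless $Z<4zs$. The sum of squares is therefore at most $8z/(K^2Z)$. Multiplying by $2\Lambda Z/N$ gives $16\Lambda^2/(KN)$.

*Part (c).* The true $p$ exceeds the reference $p$ by less than $\Lambda$. The additional followers in the true prefix have $s\le\Lambda$, so their values vanish unless $Z<4z\Lambda$. Together they contribute at most $4z\Lambda^2/Z$.

Consider a follower in the reference prefix, with reference parameter $s$ and true parameter $s'\in[s,s+\Lambda]$. Its value does not change if $s=K^2$. For each $s<K^2$ there is at most one such follower.

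Replacing $s$ by $s'$ changes each of the $K$ credits by at most $\Lambda^2$. Hence
$$|D'_{s'}-D_s|\le\Lambda+K\Lambda^2\le2z\Lambda.$$
Put $r=D_s/(zs)$ and $r'=D'_{s'}/(zs')$. The value of $f$ can change only if $\min(r,r')<3$. In that case $Z<4zs'\le8z\Lambda s$, and
$$|r-r'|\le\frac{|D'_{s'}-D_s|}{zs}+\min(r,r')\,\frac{s'-s}{s}\le\frac{5\Lambda}s.$$
These followers contribute at most $25\Lambda^2\cdot16z\Lambda/Z$. The total is at most $404z\Lambda^3/Z$. Multiplying by $2\Lambda Z/N$ gives $808\Lambda^5K/N$. ∎

*Proof of Lemma 6.* The quantity $g_t$ is determined before observation $t$. Interrupt both experiments just before the running sum of the $g_t$ would exceed $\eta$. By Markov's inequality, an interruption has $\mathbb P$-probability at most $\sqrt\eta$.

Under $\mathbb P$, the running product
$$\prod_t\frac{\sqrt{Q_t(o_t)/P_t(o_t)}}{1-g_t}$$
is a martingale with mean one. Also, $\prod_t(1-g_t)\ge1-\eta$ up to the interruption. So the two interrupted laws have affinity at least $1-\eta$, and hence total variation distance at most $\sqrt{2\eta}$.

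Apply this to the event that $E$ occurs or the experiment is interrupted. We obtain $\mathbb Q(E)\le\mathbb P(E)+\sqrt\eta+\sqrt{2\eta}$. ∎

## References

- P. Afshani, M. Agrawal, B. Doerr, C. Doerr, K. G. Larsen and K. Mehlhorn. The query complexity of a permutation-based variant of Mastermind. *Discrete Applied Mathematics*, 2019.
- Y. Babichenko and S. Barman. Query complexity of correlated equilibrium. *ACM Transactions on Economics and Computation*, 2015.
- B. D. Bernheim. Rationalizable strategic behavior. *Econometrica*, 1984.
- D. J. Foster, S. M. Kakade, J. Qian and A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
- Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- V. Gabillon, M. Ghavamzadeh, A. Lazaric and S. Bubeck. Multi-bandit best arm identification. *NeurIPS*, 2011.
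- P. W. Goldberg and A. Roth. Bounds for the query complexity of approximate equilibria. *ACM Transactions on Economics and Computation*, 2016.
- S. Goldwasser and S. Micali. Probabilistic encryption. *Journal of Computer and System Sciences*, 1984.
- S. Hart and N. Nisan. The query complexity of correlated equilibria. *Games and Economic Behavior*, 2018.
- T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *APPROX-RANDOM*, 2009.
- D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. *Econometrica*, 1984.
- J. Scarlett, I. Bogunovic and V. Cevher. Overlapping multi-bandit best arm identification. *ISIT*, 2019.
- Y. Wang, D. Kong, Y. Bai and C. Jin. Learning rationalizable equilibria in multiplayer games. *ICLR*, 2023. arXiv:2210.11402.
- J. Wu, H. Xu and F. Yao. Multi-agent learning for iterative dominance elimination: Formal barriers and new algorithms. *COLT*, 2022. arXiv:2111.05486.
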